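\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\EE}{{\mathbb E}}

\begin{document}

\title{The Sharp Threshold for Reconstructing Multiple Random Binary Sequences from Substrings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ independent, uniformly random binary sequences of length $n$ are observed only through the set of their substrings of length $k+1$. For $m=n^\alpha$ and $k=\beta\log n$, Levick and Shomorony bounded the region of pairs $(\alpha,\beta)$ that allow unique reconstruction, leaving a gap for $\alpha<1$. We close the gap and locate the transition on a much finer scale. Let $m=n^{\alpha+o(1)}$ with $\alpha>0$ fixed, let $\rho=mn^22^{-k-2}$ and $\theta=m^2n2^{-k-2}$, and fix $\varepsilon>0$. We show that the probability of unique reconstruction is $e^{-\theta}+o(1)$ if $\rho\le\log_2(en)-\varepsilon$, and $o(1)$ if $\rho\ge\log_2(en)+\varepsilon$. Hence $(\alpha,\beta)$ is feasible exactly when $\beta\ge\alpha+2$ and $\beta>2\alpha+1$. For $\alpha<1$, the critical value of $k$ is $\log_2\frac{mn^2}{4\log_2(en)}$, up to an error $o(1/\log n)$ before rounding. When $\rho=O(\log n)$ and $\theta=O(1)$, we also find the number of solutions to within a factor $2^{o(m)}$.
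\end{abstract}

\section{Introduction}

Recovering a sequence from its substrings of a fixed length is a basic model of DNA sequencing \cite{pevzner,ukkonen,motahari}. In metagenomics and in DNA-based storage, many sequences are read together, and a substring carries no record of the sequence it came from. The decoder must then split a single de Bruijn graph into many walks.

Levick and Shomorony \cite{ls} studied this problem for $m=n^\alpha$ uniformly random binary sequences of length $n$, with substring length about $\beta\log n$. They proved that reconstruction is feasible if $\beta>\max(2\alpha+1,\alpha+2)$ and infeasible if $\beta<\max(2\alpha+1,\alpha+\frac32)$. They left the region in between open, and suggested that patterns of repeats among more sequences might account for part of it.

In this work, for the same source model and every $\alpha>0$, we determine the feasibility region together with its boundary. Our main result is finer, and describes the transition down to additive constants in the number of repeats per sequence. It comes from comparing two amounts of information. Each place where two walks meet and then separate creates one bit of ambiguity. The requirement that every walk have length $n$ removes about $\log_2(en)$ bits per sequence. We show that uniqueness is lost when the first amount exceeds the second, and that before this point the only likely obstruction is a repeat at the same position in two sequences.

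The new obstruction is global: near its threshold, it reroutes a constant fraction of all the sequences. We therefore prove the outer bound by counting, without exhibiting a pattern. Most of the work is in the inner bound, which must hold when each sequence has about $2\log_2 n$ repeats and must recover the same constant $e$.

\noindent{\bf Related work:}
For one sequence, Ukkonen \cite{ukkonen} and Pevzner \cite{pevzner} related ambiguity to rearrangements at repeats. Dyer, Frieze and Suen \cite{dfs} found the limiting probability of uniqueness for one random sequence, and Arratia et al.\ \cite{amrw} refined it by Poisson approximation. From \cite{amrw} we take the idea of representing a maximal repeat by one of its ends.

For many sequences, Herring \cite{herring} treated general i.i.d.\ sources with known substring multiplicities. For uniform bits, those results give feasibility when $\beta>2\alpha+2$ and infeasibility when $\beta<\alpha+1$. The coded problem is studied in \cite{ybmy}. The best earlier bounds that we know for the present model are those of \cite{ls}.\footnote{The caption of Fig.~1 in \cite{ls} prints $\alpha+2$ for the outer bound. The theorem and its proof have $\alpha+\frac32$, and the conclusion lists the gap as open.} The same-position obstruction appears in \cite{herring,ls}. Our inner bound follows the plan of \cite{ls}, which first recovers multiplicities and then sums over the number of rerouted sequences. Our outer bound encodes walks by lists of exits, as in the BEST theorem \cite{best} and Whittle's formula \cite{whittle}.

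\section{Problem Setting and Main Results}

The sources $\x_1,\dots,\x_m$ are independent and uniform on $\{0,1\}^n$, and $\X$ denotes their unordered collection. For an integer $1\le k<n$, the observation is the set
\[
\Y(\X)=\{\x_i[a:a+k]:1\le i\le m,\ 1\le a\le n-k\}
\]
of $(k+1)$-mers, without multiplicities. These are the edges of the de Bruijn graph $G(\Y)$, whose nodes are $k$-mers. A \emph{solution} is a multiset $\X'$ of $m$ sequences of length $n$ with $\Y(\X')=\Y(\X)$. Let $S$ be the number of solutions, so that $\Y$ reconstructs $\X$ when $S=1$. For fixed sources, $S$ is nonincreasing in $k$.

Logarithms are to base $2$, limits are as $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. Put
\[
\rho=\frac{mn^2}{2^{k+2}},\qquad \theta=\frac{m^2n}{2^{k+2}},\qquad L=\log(en).
\]

\begin{theorem}\label{thm:main}
Fix $\alpha,\varepsilon>0$, and let $m=n^{\alpha+o(1)}$ and $k=k(n)$.
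\begin{itemize}
\item If $\rho\le L-\varepsilon$, then $\Pr(S=1)=e^{-\theta}+o(1)$.
\item If $\rho\ge L+\varepsilon$, then $\Pr(S=1)=o(1)$.
\end{itemize}
\end{theorem}

The next theorem measures the ambiguity beyond the threshold. We write $t_+=\max(t,0)$.

\begin{theorem}\label{thm:count}
Fix $\alpha>0$. If $m=n^{\alpha+o(1)}$, $\rho=O(\log n)$ and $\theta=O(1)$, then $\frac1m\log S-(\rho-L)_+\to0$ in probability.
\end{theorem}

\begin{definition}[\cite{ls}]
The feasibility region $\F$ consists of the pairs $\alpha,\beta>0$ for which $\Pr(S=1)\to1$ when $m=n^\alpha$ and $k=\beta\log n$, both rounded to integers.
\end{definition}

In this scaling $\rho=\Theta(n^{\alpha+2-\beta})$ and $\theta=\Theta(n^{2\alpha+1-\beta})$. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}
$\F=\{(\alpha,\beta):\beta\ge\alpha+2,\ \beta>2\alpha+1\}$. If $\beta<\max(2\alpha+1,\alpha+2)$, then $\Pr(S=1)\to0$.
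\end{corollary}

Let $k^*$ be the least $k$ for which $S=1$, and let $k_0=\log(mn^2/(4L))$. Since $\rho=L2^{k_0-k}$ and $\theta=\rho m/n$, Theorem~\ref{thm:main} and monotonicity also locate $k^*$.

\begin{corollary}
Let $m=n^{\alpha+o(1)}$. If $0<\alpha<1$, then for each fixed $\varepsilon>0$, w.h.p.
\[
\Big\lceil k_0-\frac{\varepsilon}{\log n}\Big\rceil\le k^*\le\Big\lceil k_0+\frac{\varepsilon}{\log n}\Big\rceil .
\]
If $\alpha>1$, then $\Pr(k^*\le k)=e^{-\theta}+o(1)$ for every $k=k(n)$.
\end{corollary}

Section~\ref{sec:repeats} describes the repeats in the sources. Section~\ref{sec:inner} proves the inner bound. Section~\ref{sec:outer} proves the outer bound and completes both theorems. The longer proofs of lemmas are in the appendices.

\section{Sparse-Repeat Region}\label{sec:repeats}

Until Section~\ref{sec:finish}, and in the appendices, we assume
\begin{equation}\label{eq:regime}
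m=n^{\alpha+o(1)},\quad k,\rho=O(\log n),\quad \theta=O(1).
\end{equation}
This forces $k=\Theta(\log n)$. Set
\begin{gather*}
n'=n-k+1,\quad M=mn,\quad p=2^{-k-1},\\
K=k^2,\quad h=\lfloor k/4\rfloor,\quad D=n/\log^6n .
\end{gather*}

A \emph{position} is a pair $u=(i,a)$ with $1\le a\le n'$, and its $k$-mer is $\x(u)=\x_i[a:a+k-1]$. It is an \emph{endpoint} if $a\in\{1,n'\}$. Its \emph{exit} is the bit $\x_i[a+k]$ if $a<n'$, and the symbol $\bot$ if $a=n'$. Positions in different sources are at infinite distance.

A \emph{repeat} is a pair of distinct positions with the same $k$-mer. An endpoint is \emph{hidden} if it belongs to a repeat. A \emph{fork} is a repeat whose two exits differ, and it is \emph{aligned} if it has the form $\{(i,a),(j,a)\}$. Let $\Phi$ be the set of forks and $V$ the number of aligned forks.

A \emph{run} is a maximal sequence of repeats $\{u+t,v+t\}$, $0\le t\le t_0$. It occupies two intervals of positions, its \emph{sides}, and only its last repeat can be a fork. Given a family of runs, merge sides at distance at most $K$, filling the gaps between them. Call the resulting intervals \emph{sites}. The \emph{site graph} has the sites as vertices and the runs as edges. A \emph{cluster} is a component of the site graph of all runs.

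Finally, let $A$ be any set of pairs of positions. A pair in $A$ is \emph{crowded} if one of its positions is within distance $D$ of an endpoint, of its partner, or of a position of another pair in $A$. We call $A$ \emph{typical} if $\big||A|-\rho m\big|\le m/\log n$ and at most $m/\log^3n$ of its pairs are crowded.

\begin{lemma}\label{lem:structure}
W.h.p.\ all of the following hold.
\begin{itemize}
\item[(a)] Every run has at most $k$ repeats.
\item[(b)] Every cluster is an edge, a path with two edges, or a triangle in which two runs end at a common position.
\item[(c)] A cluster containing an endpoint is a single run, whose other side is farther than $K$ from every endpoint.
\item[(d)] At most $h$ endpoints are hidden, and no source has two. No source with a hidden endpoint takes part in a repeat $\{(i,a),(j,b)\}$ with $|a-b|\le K$.
\item[(e)] $\Phi$ is typical.
\end{itemize}
\end{lemma}

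\begin{lemma}\label{lem:poisson}
We have $\Pr(V=0)=e^{-\theta}+o(1)$. Moreover, uniformly over typical sets $A$,
\begin{equation}\label{eq:point}
\Pr(\Phi=A)\le p^{|A|}e^{-\rho m+o(m)}.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:repeats}.

\section{Inner Bound to Feasibility Region}\label{sec:inner}

\subsection{From solutions to matchings}

Let $T$ be a matching, that is, a set of disjoint pairs, on the positions of $c$ sources. Write $T(u)$ for the partner of $u$, with $T(u)=u$ if $u$ is unmatched. \emph{Route $i$} begins at $(i,1)$. After arriving at $u$, it moves to the position following $T(u)$, or stops if $T(u)$ is the last position of its source. Its \emph{length} is its number of arrivals. The routes are finite and disjoint. If $T$ consists of repeats, they spell walks in $G(\Y)$.

We call $T$ \emph{acyclic} if the routes arrive at all $cn'$ positions, and \emph{connected} if its pairs connect the $c$ sources. A vector of $c$ lengths is \emph{admissible} if all entries are within $K$ of $n'$ and at most $h$ differ from $n'$. The number of such vectors is at most $\min\{(3K)^c,(3Km)^h\}$. A \emph{block} is a nonempty, connected, acyclic matching of forks whose length vector is admissible.

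\begin{lemma}\label{lem:reduce}
Assume (a)--(d). Each solution $\X'$ is determined by a matching $T\subseteq\Phi$ together with an integer in $[-K,K]$ for each hidden endpoint. Every connected component of $T$ is a block, and a component consisting of one fork is an aligned fork. If $T$ is empty, then $\X'=\X$.
\end{lemma}

The proof is in Appendix~\ref{app:reduce}. The integers are needed because $\Y$ does not show exactly where a source with a hidden endpoint begins or ends.

\subsection{Counting matchings with prescribed lengths}

Put $Q_c=(cn)^2/2$. There are at most $Q_c^r/r!$ matchings with $r$ pairs on $c$ sources. The next two lemmas bound the cost of prescribing the lengths. They are purely combinatorial.

We need one piece of notation. List the matched positions and the $c-1$ boundaries between sources from left to right. This list, with its pairing, is the \emph{pattern} of $T$. Cutting each source after its matched positions gives segments, of which the last may be empty. The pattern determines which segments form each route.

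For acyclic $T$, the \emph{route graph} has the routes as vertices. Each pair $\{u,v\}\in T$ gives an edge between the routes that arrive at $u$ and at $v$. The four segments adjoining this pair lie on these two routes, so the route graph is connected whenever $T$ is. Moving $v$ by $t$ without changing the pattern adds $t$ to the length of one of the two routes and subtracts $t$ from the other.

\begin{lemma}\label{lem:crude}
The number of connected acyclic matchings with $r$ pairs on $c$ sources and a given length vector is at most
\[
\frac{Q_c^r}{r!}\binom{r}{c-1}\frac{e^{2r}}{n^{c-1}} .
\]
\end{lemma}

\begin{IEEEproof}
Each matching can be written as a tuple $(u_1,v_1,\dots,u_r,v_r)$ in $2^rr!$ ways. Choose $c-1$ indices $j$ whose pairs form a spanning tree of the route graph. For these indices, record only the rank of $v_j$ in the left-to-right list. Record all other positions exactly. This determines the pattern. The incidence vectors of a tree are linearly independent, so the lengths then determine the omitted positions. The number of records is at most
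\[
\binom r{c-1}(cn)^{2r-c+1}(2r+c)^{c-1},
\]
and $(1+2r/c)^{c-1}\le e^{2r}$.
\end{IEEEproof}

\begin{lemma}\label{lem:sharp}
Fix $\gamma_0,C>0$. Let $\gamma_0m\le c\le m$ and $c\sqrt{\log n}\le r\le Cc\log n$. Consider connected acyclic matchings with $r$ pairs on $c$ sources, of which at most $c/\log^2n$ pairs are crowded. The number with a given admissible length vector is at most
\[
\frac{Q_c^r}{r!}\,(en)^{-c}\,e^{o(c)},
\]
uniformly in $c$, $r$ and the vector.
\end{lemma}

The proof is in Appendix~\ref{app:sharp}. The constant $e$ arises because a route that jumps often has a nearly exponential length, and no exponential density exceeds $1/(en)$ at the point $n$.

\subsection{Small blocks}

Since $\rho=O(\log n)$, we can fix $\gamma_0\in(0,1)$ with $e^{15\rho\gamma_0}\le n^{1/10}$. We show that w.h.p.\ every block on at most $\gamma_0m$ sources consists of one fork.

By (b), a matching of forks uses at most two runs of each cluster. Its $r$ forks thus form a forest on the sites, and the $kr$ bit equalities that they impose are linearly independent. So it suffices to take a union bound over matchings with independent equalities, each of which consists of repeats with probability $2^{-kr}$.

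Put $y=15\rho c^2/m\ge e^22^{-k}Q_c$. By Lemma~\ref{lem:crude}, the contribution of given $c$ and $r\ge c-1$ is at most
\begin{multline*}
\binom mc\frac{(3K)^c\,y^r}{n^{c-1}(c-1)!\,(r-c+1)!}\\
\le m(3e^2K)^c\Big(\frac{15\rho}n\Big)^{c-1}\frac{y^{r-c+1}}{(r-c+1)!}.
\end{multline*}
For $c=1$ and $c=2$, the sums over $r\ge2$ are $O(K\rho^2/m)$ and $O(K^2\theta\rho/m)$, which tend to zero.

For $3\le c\le\gamma_0m$, let $P=\max(m,n)$. Then $\rho/n=\theta/m\le P^{-1+o(1)}$ and $e^y\le P^{c/10}$. The sum over $r$ is at most $P^{2-(0.9-o(1))c}$, uniformly in $c$. Summing over $c\ge3$ gives $o(1)$.

\subsection{Large blocks}

Let $Z_c$ be the number of blocks on $c=\gamma m$ sources, where $\gamma\ge\gamma_0$. Put
\[
\rho_*=\max(\rho,L-1),\qquad R=\lfloor\rho_*m+m/\log n\rfloor .
\]
Since $pQ_m=\rho m$, inequality \eqref{eq:point} shows that every matching $T$ with $r\le R$ pairs satisfies
\begin{align*}
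\Pr(T\subseteq\Phi,\ \Phi\text{ typical})
&\le e^{o(m)}\sum_{j=r}^{R}\frac{Q_m^{j-r}}{(j-r)!}\,p^je^{-\rho m}\\
&\le e^{o(m)}\,\frac{r!}{Q_m^r}\binom Rr .
\end{align*}
The second step uses $j!/(j-r)!\le r!\binom Rr$ and the fact that Poisson probabilities sum to one. A subset of a typical set has at most $R$ pairs, and for large $n$ at most $c/\log^2n$ of them are crowded. Also $Q_c=\gamma^2Q_m$, and there are $e^{o(m)}$ admissible vectors.

We now sum over $T$. By Lemma~\ref{lem:crude}, the terms with $r<c\sqrt{\log n}$ contribute $n^{-c+o(c)}\le2^{-c}$ in total. For the other terms we use Lemma~\ref{lem:sharp} and the binomial theorem. This gives
\[
\EE[Z_c;\Phi\text{ typical}]\le2^{-c}+e^{o(m)}\binom mc\frac{(1+\gamma^2)^R}{(en)^c}.
\]
Let $H$ be the binary entropy function and $\psi(\gamma)=\gamma-\log(1+\gamma^2)$. The logarithm of the last term is at most
\[
c(\rho_*-L)+m\big(H(\gamma)-\rho_*\psi(\gamma)+o(1)\big).
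\]
The function $2^\gamma-1-\gamma^2$ is strictly concave on $[0,1]$ and vanishes at both ends, so $\psi>0$ on $(0,1)$. Since $\rho_*\to\infty$ and $H(1)=\psi(1)=0$, the supremum of $H-\rho_*\psi$ over $[\gamma_0,1]$ tends to zero. By Markov's inequality and (e), w.h.p.
\begin{equation}\label{eq:Z}
Z_c\le2^{c(\rho_*-L)+o(m)}\quad\text{for all }c\ge\gamma_0m .
\end{equation}

If $\rho\le L-\varepsilon$, the right side of \eqref{eq:Z} is less than one, so there is no large block. Lemma~\ref{lem:reduce} then shows that w.h.p.\ $V=0$ implies $S=1$. By Lemma~\ref{lem:poisson},
\begin{equation}\label{eq:inner1}
\Pr(S=1)\ge e^{-\theta}-o(1)\quad\text{if }\rho\le L-\varepsilon .
\end{equation}

For general $\rho$, the matching in Lemma~\ref{lem:reduce} consists w.h.p.\ of aligned forks and at most $1/\gamma_0$ large blocks on disjoint sets of sources. There are $m^{O(1)}$ choices for the sizes of these blocks, and at most $2^V(3K)^h$ choices for the aligned forks and the integers. As $\EE V=O(1)$, \eqref{eq:Z} gives w.h.p.
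\begin{equation}\label{eq:inner2}
\log S\le m(\rho-L)_++o(m).
\end{equation}

\section{Outer Bound to Feasibility Region}\label{sec:outer}

By (c), w.h.p.\ the sources begin with distinct $k$-mers. In that case, exchanging the tails of two sources at an aligned fork gives a different solution. Lemma~\ref{lem:poisson} yields
\begin{equation}\label{eq:outer1}
\Pr(S=1)\le e^{-\theta}+o(1).
\end{equation}

\subsection{A counting bound}

Let $B$ be the number of nodes of out-degree two in $G(\Y)$. The following bound holds for all $m$, $n$ and $k$.

\begin{lemma}\label{lem:count}
For all $b,s>0$, the probability that the sources begin with distinct $k$-mers, $B\ge b$ and $S\le s$ is at most $s(en)^m2^{-b}$.
\end{lemma}

\begin{IEEEproof}
The \emph{profile} of the tuple $(\x_1,\dots,\x_m)$ consists of the ordered list of its first $k$-mers and the multiplicities of its edges. Tuples in the event that share a profile are different solutions for the same $\Y$. Hence at most $s$ of them share any one profile.

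A profile determines the multiset of exits at each node. Arrange each multiset in a list. For a profile that occurs in the event, this can be done in at least $2^b$ ways.

Now run $m$ walks in turn from the listed first $k$-mers. At each node, a walk removes the top entry of the list and follows it, stopping on $\bot$. No walk finds an empty list, because the length of a list equals the number of starts and incoming edges at its node. The walks spell $m$ words and use up every $\bot$. The remaining lists are \emph{balanced}: each node is the head of as many remaining edges as its own list contains. The words and the remaining lists determine both the profile and the arrangement.

We count these outcomes. MacMahon's master theorem \cite{macmahon} states that, for a square matrix $\mathbf A$,
\[
\sum_{\mathbf d\ge0}t^{\sum_vd_v}\,[\mathbf y^{\mathbf d}]\prod_v\Big(\sum_{v'}\mathbf A_{vv'}y_{v'}\Big)^{d_v}=\frac1{\det(\mathbf I-t\mathbf A)},
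\]
where $[\mathbf y^{\mathbf d}]$ extracts the coefficient of $\prod_vy_v^{d_v}$. Let $\mathbf A$ be the adjacency matrix of the full de Bruijn graph on $\{0,1\}^k$. The left side then counts balanced families of lists by their total length. Since $\mathbf A^k$ is the all-ones matrix and $\mathbf A$ has row sums $2$, the right side is $1/(1-2t)$. So there are $2^j$ balanced families of total length $j$.

Put $N=m(n-k)$. The number of outcomes is at most
\begin{align*}
\sum_{j=0}^{N}\binom{j+m-1}{m-1}2^{mk+j}\,2^{N-j}&=2^{mn}\binom{N+m}{m}\\
&\le2^{mn}(en)^m .
\end{align*}
The event therefore has at most $2^{mn-b}(en)^m$ profiles, and each accounts for at most $s$ of the $2^{mn}$ tuples.
\end{IEEEproof}

Two different forks with the same $k$-mer are both crowded, since each shares a position with another fork. Distinct uncrowded forks thus give distinct nodes of out-degree two. By (e), $B\ge\rho m-o(m)$ w.h.p. Lemma~\ref{lem:count} now shows that w.h.p.
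\begin{equation}\label{eq:outer2}
\log S\ge m(\rho-L)_+-o(m).
\end{equation}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:count}}\label{sec:finish}

Under \eqref{eq:regime}, both theorems follow from \eqref{eq:inner1}--\eqref{eq:outer2}. To remove this assumption, we pass to subsequences and use the monotonicity of $S$ in $k$.

If $k>3\log M$, then $\rho,\theta\to0$. Comparison with $k=\lfloor3\log M\rfloor$ gives $S=1$ w.h.p., as both theorems require.

If $\rho=O(\log n)$ and $\theta\to\infty$, fix $t>0$ and increase $k$ until $t\le\theta<2t$. Then \eqref{eq:regime} holds, and \eqref{eq:outer1} gives $\Pr(S=1)\le e^{-t}+o(1)$. As $t$ is arbitrary, $\Pr(S=1)\to0$.

Finally, if $\rho\ge2(L+\varepsilon)$, increase $k$ until $L+\varepsilon\le\rho<2(L+\varepsilon)$ and apply the cases already proved. \hfill$\blacksquare$

\section{Concluding Remarks}

For polynomially many uniform binary sources, unique reconstruction is governed by two obstructions. Aligned forks give the factor $e^{-\theta}$. Global reroutings appear when the number of forks per source passes $\log(en)$. The first obstruction sets the threshold for $\alpha>1$ and the second for $\alpha<1$, and Theorem~\ref{thm:main} also covers $\alpha=1$, where they compete.

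We have not determined $\Pr(S=1)$ when $\rho-L\to0$ and $\theta$ is bounded. Our inner bound proves uniqueness but gives no efficient decoder, and it would be interesting to know whether polynomial time suffices up to $\rho=L$. Other source distributions and noisy observations are further directions.

\appendices

\section{Proof of Lemmas~\ref{lem:structure} and~\ref{lem:poisson}}\label{app:repeats}

Put $\eta=M2^{-k}=4\rho/n=4\theta/m$. Then $\eta\le n^{-1+o(1)}$, $m\eta=O(1)$, and $M\eta^2=16\rho\theta=O(\log n)$.

View an equality or inequality between two bits as an edge joining them. If $j$ such edges form a forest, they all hold with probability $2^{-j}$. In particular, any pair of positions is a repeat with probability $2^{-k}$, even if the two windows of bits overlap.

Call a pair \emph{separated} if its positions are farther than $K$ apart. Call it \emph{ordinary} if, in addition, neither position is the last in its source. An ordinary pair is a fork with probability $p$. For distinct pairs,
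\begin{equation}\label{eq:pair}
\Pr(\text{both are forks})\le
\begin{cases}p^2&\text{if both are ordinary},\\4p^2&\text{if both are separated}.\end{cases}
\end{equation}
To see this, use the $k$ equalities of each pair, and in the first case also its inequality. Each pair's edges form a matching between two windows, and each window meets at most one window of the other pair. A cycle must alternate between the two matchings. It can close only if the pairs are $\{u,v\}$ and $\{u+t,v+t\}$ with overlapping windows. In that case the later pair forces the exits of the earlier pair to agree, and the probability is zero.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:structure}]
(a) A longer run gives a repeated $2k$-mer, which has probability at most $M^22^{-2k}=\eta^2$.

(b) Consider a family of at most four runs whose own site graph is connected, and represent each run by its last repeat. By (a), each site has length $O(K)$, and different sites involve disjoint bits. A configuration on $j$ sites has $M^jK^{O(1)}$ placements. We omit factors $K^{O(1)}$ from now on.

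A loop in the site graph has probability at most $M2^{-k}=\eta$. Assume there is none. A cycle of bit equalities then projects to a closed nonbacktracking walk in the site graph. For a tree there is no such cycle. For a double edge or a triangle, there is one only if the sites can be aligned so that each run compares bits in equal columns and all the windows share a column.

For a double edge, this would make the two runs equal. So double edges have probability at most $M^22^{-2k}=\eta^2$. Trees with three edges have probability at most $M^42^{-3k}=M\eta^3=o(1)$. A simple connected graph with four edges contains such a tree. Hence every cluster has at most three runs and at most three sites.

Triangles whose equalities form a forest have probability at most $M^32^{-3k}=\eta^3$. In any other triangle, take a window that ends first, in column $t$. If both other windows contained column $t+1$, all three sites would agree there and the first run would extend. So a second run ends in column $t$, at a position shared with the first.

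(c) A two-edge path with one site at an endpoint has probability at most $mM^22^{-2k}=m\eta^2$. A run with both sides within $K$ of endpoints has probability at most $m^22^{-k}=4\theta/n$.

(d) The expected number of hidden endpoints is at most $2m\eta=O(1)$, while $h\to\infty$. By (a) and (c), each of the other two events requires repeats in two different clusters, and hence on disjoint bits. Their probabilities are at most $m\eta^2$ and $m^2n2^{-k}\eta=4\theta\eta$, respectively.

(e) By (b) and (d), all forks are separated and at most $h$ are not ordinary. The number of ordinary forks has mean $\rho m(1-O(K/n))$. By \eqref{eq:pair}, its variance is at most its mean. Chebyshev's inequality gives the bound on $|\Phi|$. By \eqref{eq:pair} again, the expected number of separated forks that are crowded among the separated forks is
\[
O(mMDp+M^3D\,p^2)=O(m/\log^4n).
\]
Markov's inequality completes the proof.
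\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:poisson}]
We use two standard bounds. Let $I_i$ be indicators with means $p_i$, each a function of a set of independent bits. Write $i\sim j$ if $i\ne j$ and the sets meet. Put
\[
\lambda=\sum_ip_i,\quad \delta=\max_i\sum_{j\sim i}p_j,\quad \Delta=\sum_{\{i,j\}:i\sim j}\EE[I_iI_j],
\]
and let $P_0$ be the probability that every $I_i$ is zero. The Chen--Stein bound \cite[Thm.~1]{agg} and Suen's inequality in the form of \cite[Thm.~2]{janson} give
\begin{gather*}
|P_0-e^{-\lambda}|\le\lambda(\delta+\max_ip_i)+2\Delta,\\
P_0\le\exp(-\lambda+\Delta e^{2\delta}).
\end{gather*}
For indicators that ordinary pairs are forks, \eqref{eq:pair} gives $\Delta\le\lambda\delta$.

For aligned pairs, $\lambda=\binom m2(n-k)p=\theta+o(1)$ and $\delta=O(mkp)=o(1)$. This proves the first claim.

Now let $A$ be typical. Its uncrowded pairs are ordinary and involve disjoint bits. They are all forks with probability at most $p^{|A|-m/\log^3n}=p^{|A|}e^{o(m)}$. If $\Phi=A$, then also no ordinary pair whose bits avoid those of $A$ is a fork. This event is independent of the previous one. For these pairs,
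\[
\lambda=\rho m-O(\rho mK/n)-O(|A|k\eta)=\rho m-o(m),
\]
while $\delta=O(k\eta)$ and $\Delta=o(m)$. Suen's inequality gives \eqref{eq:point}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

\emph{The graph.} Let $\mu(e)$ be the multiplicity of the edge $e$ in $\X$. By (b), each site traces a simple path in $G(\Y)$. Two such paths meet only along the run that joins their sites, and the three paths of a triangle have a common node. So each cluster traces a tree. These trees are node-disjoint, and each has at most $3k$ edges with $\mu>1$.

All other edges have $\mu=1$, and all other nodes have in-degree and out-degree at most one. The trees are joined to each other, or to themselves, only by unbranched paths with more than $K$ edges. We call these paths \emph{links}.

\emph{Recovering the multiplicities.} Let $\X'$ be a solution with multiplicities $\mu'$, and put $f=\mu'-\mu$. Then $\sum_ef(e)=0$. Since $\mu'\ge1$ on $\Y$, we can have $f(e)<0$ only where $\mu(e)>1$.

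A start of $\X$ that is not hidden has in-degree zero, so some walk of $\X'$ starts there. Set aside one such start of $\X'$ for each, and call the other starts of $\X'$ \emph{free}. Define free ends in the same way. The flow $f$ has unit supplies at the free starts and hidden ends, and unit demands at the hidden starts and free ends.

Decompose $f$ into simple cycles and at most $h$ simple paths, possibly trivial, that match the supplies to the demands. Each piece uses an edge forward only if $f>0$ there, and backward only if $f<0$. Define its cost as the number of forward edges minus the number of backward edges. The costs sum to zero.

Every cycle contains a link and has cost at least $K-3k>0$. A path containing $j$ links has cost at least $j(K-3k)-3k$. If any piece contained a link, the total cost would be at least $K-3k-3kh>0$ for large $k$. So there are no cycles, and no path joins two clusters. By (c), no path joins a hidden end to a hidden start. Thus each path joins a free start to a hidden start, or a hidden end to a free end.

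By (c), the tree of a hidden start is a directed path beginning at that start. Its only entering edge enters at that node, and its leaving edges have $\mu=1$. A flow path to the hidden start therefore runs either backward along this tree, or forward along the unbranched stretch before it. The case of a hidden end is symmetric. Each path is determined by its cost, which is at least $-k$. As the costs sum to zero, each has absolute value at most $kh\le K/4$. These costs are the integers in the lemma.

We now undo these shifts. For a backward path, add its edges to the walk of $\X'$ that has the free start or end. For a forward path, that walk must begin or end with the path, and we delete those edges. The result $\X''$ is a family of walks with the same starts, ends and multiplicities as $\X$. Its length vector is admissible, and $\X''$ and the costs determine $\X'$.

\emph{Finding the matching.} Label the edge traversals, starts and ends of $\X''$ bijectively by the corresponding occurrences in $\X$. Each visit of $\X''$ to a node then arrives at a position $u$ and departs from a position $\pi(u)$ with the same $k$-mer. The map $\pi$ is a permutation.

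The edges with $\mu>1$ form a forest, so we can order the nodes so that all these edges point forward. Process the nodes in this order. At a node, we may permute the labels among traversals of the same outgoing edge. This permutes departure positions with equal exits arbitrarily, and otherwise changes $\pi$ only at later nodes.

By (c), at most two different exits occur at a node. Make $\pi$ fix each $u$ for which $u$ and $\pi(u)$ have the same exit. The remaining positions come in equal numbers with each of the two exits, so we can make $\pi$ exchange them in pairs with different exits. In the end, $\pi$ is given by an acyclic matching $T$ of forks whose routes spell $\X''$. Routes stay within components of $T$, so each component is a block.

A single fork within one source is not acyclic. A component $\{(i,a),(j,b)\}$ with $i\ne j$ has route lengths $n'\pm(a-b)$. If $a\ne b$, then $|a-b|\le K$ and one of the two sources has a hidden endpoint, contrary to (d).

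Finally, if $T$ is empty, then $\X''=\X$, so no walk changed its length when the shifts were undone. By (d), each walk had at most one shift. All shifts are therefore zero, and $\X'=\X$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

Let $(\ell_j)$ be the length vector and $N_*$ the number of matchings to be bounded. Put
\[
W=\lfloor n/\log^9n\rfloor,\quad s=\lceil\log^2n\rceil,\quad \zeta=(\log n)^{-1/4}.
\]
Say that route $j$ \emph{hits} if its length lies in $[\ell_j,\ell_j+W)$. For a set $I$ of $c_1=\lfloor(1-\zeta)c\rfloor$ routes, let $\T_I$ be the family of acyclic matchings with $r$ pairs in which every route of $I$ hits. We first pass from exact lengths to these intervals, and then bound $|\T_I|$ by a random process. All error terms are uniform.

\subsection{From exact lengths to intervals}

Take a matching $T$ counted by $N_*$. Choose a spanning tree of its route graph and delete the edges given by crowded pairs. Root each resulting component. Then repeatedly take a deepest vertex whose subtree has at least $s$ vertices, and cut that subtree off as a new rooted tree. We obtain a forest with at most $3c/\log^2n$ roots, in which every nonroot has a subtree of fewer than $s$ vertices. Let $I$ consist of the first $c_1$ nonroots. Make all choices by a fixed rule that depends only on the pattern and on which pairs are crowded.

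Choose $t_j\in\{0,\dots,W-1\}$ for each nonroot $j$. In the pair joining $j$ to its parent, move one position so as to transfer to route $j$ the sum of the $t_{j'}$ over the subtree of $j$. Each move is shorter than $sW<D/2$ and affects an uncrowded pair, so the pattern is unchanged. Every nonroot $j$ now has length $\ell_j+t_j$, and the new matching lies in $\T_I$.

Given the new matching and the list of pairs that were crowded in $T$, we can recover the forest, then the $t_j$, and then $T$. There are at most $(r+1)^{c/\log^2n}=e^{o(c)}$ such lists and $e^{o(c)}$ sets $I$. Also $W^{3c/\log^2n}=e^{o(c)}$. Hence
\begin{equation}\label{eq:smooth}
N_*W^c\le e^{o(c)}\max_I|\T_I| .
\end{equation}

\subsection{A random routing}

Fix $I$ and put $z=r/Q_c$. Give each position a pointer to the next position of its source, or a stop sign if it is last. Trace the routes one at a time, beginning with those in $I$.

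On arrival at $u$, mark $u$ as visited, and let $U$ be the number of positions still unvisited. With probability $1/(1+zU)$, do nothing. Otherwise \emph{jump}: exchange the pointer of $u$ with that of a uniformly chosen unvisited position. Each target thus has probability $z/(1+zU)$. Then follow the pointer of $u$. This is the usual sequential construction of an Ewens permutation \cite{ewens}.

An acyclic matching is realized by jumping from the first visited position of each pair to its partner, and nowhere else. This has probability
\[
z^r\prod_{U=0}^{cn'-1}(1+zU)^{-1}\ge z^re^{-zQ_c}=z^re^{-r}.
\]
Since $r!\le e\sqrt r\,(r/e)^r$, we obtain
\begin{equation}\label{eq:sampler}
|\T_I|\le e\sqrt r\,\frac{Q_c^r}{r!}\,\Pr(\text{all routes in }I\text{ hit}).
\end{equation}

At every moment, the pointers arrange the unvisited positions into cycles and at most $c$ paths. There is one path for each untraced route, and one, possibly empty, for the current route. The \emph{depth} of a position on a path is the number of positions after it. Call a route \emph{regular} if it hits and its last jump, if any, is to a position on a path.

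\subsection{The length of one route}

Condition on any history before a route of $I$ in which all earlier routes hit. We claim that
\begin{equation}\label{eq:one}
\Pr(\text{the route is regular})\le(1+o(1))\frac W{en}.
\end{equation}
The number $U_0$ of unvisited positions at the start of the route is at least $cn'-c_1(n'+K+W)\ge\zeta cn/2$. Therefore
\[
(\log n)^{1/4}\le nzU_0=O(\log n).
\]
The probability of hitting with no jump is thus at most $\exp(-\Omega((\log n)^{1/4}))=o(W/n)$.

Let $\Lambda$ be the length of the route and $F(x)=\Pr(\Lambda\ge x)$. Let $g(x)$ be the probability that $\Lambda=x$ and the route has a last jump, whose target is on a path. Let $\nu_d\le c$ be the number of positions of depth $d$ at the start, and $\nu_d(y)$ the number at the $y$th arrival. A last jump to depth $d$ is followed by exactly $d$ arrivals. Hence, for $x\le2n$,
\[
g(x)=\sum_{d=0}^{x-1}\frac{z\,\EE[\nu_d(x-d);\,\Lambda\ge x-d]}{\prod_{y=x-d}^{x}\big(1+z(U_0-y)\big)} .
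\]

Put $q=1/(1+zU_0)$, so that $\sum_{d\ge0}zq^{d+1}=1/U_0$. Also put $b=\lfloor n(\log n)^{-1/8}\rfloor$. We make three approximations.
\begin{itemize}
\item The reciprocal of the product is $q^{d+1}(1+O(zn^2))$, and $zn^2=O(\log n/c)$. Replacing it by $q^{d+1}$ changes $g(x)$ by $O(\log n/U_0)$.
\item Each path has at most one position of depth $d$, and a jump changes at most one path besides the current one. So $|\nu_d(y)-\nu_d|\le J+1$, where $J$ counts the jumps in the first $2n$ arrivals. As $\EE J=O(\log n)$, replacing $\nu_d(x-d)$ by $\nu_d$ changes $g(x)$ by $O(\log n/U_0)$.
\item The terms with $d>b$ then sum to at most $cq^b/U_0\le2q^b/(\zeta n)$, where $q^b=\exp(-\Omega((\log n)^{1/8}))$.
\end{itemize}
All three errors are $o(1/n)$, because $c=n^{\alpha+o(1)}$.

Set $\kappa=\sum_{d\le b}z\nu_dq^{d+1}\le c/U_0<1$. Since $F$ is nonincreasing, for $b<x\le2n$ we have
\[
\kappa F(x)-o(1/n)\le g(x)\le\kappa F(x-b)+o(1/n).
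\]
The lower bound gives
\[
F(x+1)\le F(x)-g(x)\le(1-\kappa)F(x)+o(1/n).
\]
Iterating from $b+1$ yields $\kappa F(x)\le\kappa e^{-\kappa(x-b-1)}+o(1/n)$. For $x\in[\ell_j,\ell_j+W)$ we have $x-2b-1=(1+o(1))n$, so the upper bound gives
\[
g(x)\le\kappa e^{-\kappa(x-2b-1)}+o(1/n)\le\frac{1+o(1)}{en}.
\]
The last step uses $\kappa e^{-\kappa t}\le1/(et)$, which holds for every $\kappa\ge0$. Summing over the $W$ values of $x$ proves \eqref{eq:one}.

\subsection{Routes that hit but are not regular}

The last jump of such a route lands on a cycle. The route then visits the whole cycle, so the cycle has at most $2n$ positions. A cycle is created only by a jump forward along the current path, and it stays unchanged until a jump lands on it and absorbs it. Different routes therefore use different created cycles.

At each arrival, a cycle with at most $2n$ positions is created with conditional probability at most $2nz$. With $j=\lceil\zeta c\rceil$, the probability that at least $j$ are created is at most
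\[
\binom{cn}{j}(2nz)^j\le\Big(\frac{4er}{cj}\Big)^j=e^{-\Omega(c\log^{3/4}n)}.
\]
Outside this event, if all routes in $I$ hit, then at least $c_1-j$ of them are regular. Taking a union bound over these routes and applying \eqref{eq:one} to each in turn, we get
\begin{align*}
&\Pr(\text{all routes in }I\text{ hit})\\
&\quad\le\binom{c_1}{j}\Big(\frac{(1+o(1))W}{en}\Big)^{c_1-j}+e^{-\Omega(c\log^{3/4}n)}\\
&\quad\le e^{o(c)}\Big(\frac W{en}\Big)^c .
\end{align*}
Here we used $\log(en/W)=O(\log\log n)$ and $\zeta\log\log n\to0$. Combining this bound with \eqref{eq:smooth} and \eqref{eq:sampler} proves the lemma. \hfill$\blacksquare$

\end{document}
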